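# The Depth Needed for Adaptation to the Minkowski Dimension: Sharp Approximation and Least Squares Rates for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many layers a ReLU network needs in order to adapt to the intrinsic dimension of data. Nakada and Imaizumi (2020) proved that networks with $W$ nonzero parameters approximate $\beta$-Hölder functions at the rate $W^{-\beta/d}$ on subsets of $[0,1]^D$ of Minkowski dimension below $d$, and that least squares over such networks is nearly minimax. Their depth grows linearly in $D$. We find the exact exponents of both errors at every fixed depth, except for some two-layer cases with $d<1$. For $d\ge1$, their rates hold with $2\lceil\beta/(2d)\rceil$ layers, up to logarithms, and fail with fewer. For $d<1$ and $\beta>2$, the critical depth is $2+2\lceil(\beta-2)/(2d)\rceil$. The approximation lower bounds allow arbitrary real weights. Below the critical depth, least squares is polynomially suboptimal for all network sizes simultaneously, so no tuning of the size compensates for a missing layer.

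## 1. Introduction

*Deep neural networks* (DNNs) predict well from covariates of very high dimension. A common explanation is that the covariates occupy a much smaller set. This is usually studied in the regression model
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$
where all $X_i$ and $\xi_i$ are independent, $\sigma>0$, and $f_0$ is $\beta$-Hölder on $[0,1]^D$.

Nakada and Imaizumi (2020) assumed only that the support of $\mu$ has Minkowski dimension below $d$, which permits fractals. They obtained the approximation rate $O(W^{-\beta/d})$ and the generalization rate $\tilde O(n^{-2\beta/(2\beta+d)})$. Neither exponent can be improved. Their principal technical step keeps the depth bounded as the accuracy increases, and gives
$$L\le 11+6D+\bigl(11+(1+\beta)/d\bigr)\bigl(1+(1\vee\lceil\log_2\beta\rceil)\bigr).\tag{2}$$

How far (2) can be lowered has remained unclear. Existing constructions first locate the input in a small cube, which already takes several layers. Existing depth lower bounds count affine pieces along a segment, but a fractal need not contain a segment. They also concern approximation alone, which leaves open whether a larger network of smaller depth estimates equally well.

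In this study, we answer these questions. For a network with $L\ge2$ layers, of which $L-1$ are hidden, define
$$K=\lfloor L/2\rfloor,\qquad d_*=\min\{d,1\},\qquad \kappa=2K-2+\frac2{d_*},\qquad \gamma=\min\Bigl\{\frac\beta d,\ \kappa\Bigr\}.\tag{3}$$
We call the case $L=2$, $d<1$, $\beta>(d+3)/2$ *exceptional*. There our lower bounds hold, but we do not match them. Table 1 gives the rates in all other cases.

| | Depth | Approximation error | Least squares error |
|---|---|---|---|
| Nakada and Imaizumi | as in (2) | $O(W^{-\beta/d})$ | $\tilde O(n^{-2\beta/(2\beta+d)})$ |
| **This study** | any fixed $L$ | $\tilde\Theta(W^{-\gamma})$ | $\tilde\Theta(n^{-2\gamma/(2\gamma+1)})$ |

*Table 1: Worst-case rates on $d$-dimensional supports. The last column refers to the best choice of network size.*

Technically, our main construction avoids locating the input. It samples ridge functions from a Radon inversion formula and corrects their errors on the support, one scale after another. The lower bounds use a finite set that satisfies the covering condition, but that no network of the given size can distinguish from an interval.

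Our contributions are as follows.

1. We find the approximation exponent at each depth. It yields the minimal depth, which does not depend on $D$.
2. We prove a depth lower bound for supports of dimension below one. In particular, the factor $1/d$ in (2) is necessary as $d\to0$ exactly when $\beta>2$.
3. We prove that least squares needs this depth whatever the network size.

Section 2 describes the supports. Sections 3 and 4 state the approximation and generalization results, Section 5 discusses related work, and Section 6 concludes. Complete proofs are in the appendix.

### 1.1 Basic Notation

We write $t_+=\max\{t,0\}$, and $\lfloor\cdot\rfloor$ is the usual floor. $\mathcal N(E,r)$ is the least number of sup-norm balls of radius $r$ that cover $E$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\beta,d,D,L,\sigma$ and on the parameters $c_0,M,C_B$ introduced below. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log W$ or $\log n$.

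## 2. Intrinsic Low Dimensionality and Depth

### 2.1 Motivation

For the MNIST data, $D=784$, and the right side of (2) exceeds $4{,}700$. The estimates of $d$ that Nakada and Imaizumi report for these data are all above $13$. For such $d$, our results show that one hidden layer gives the optimal exponents for every $\beta\le26$. Depth becomes necessary only when the smoothness is large relative to $d$.

### 2.2 Classes of Low Dimensional Sets

Fix $0<d\le D$ and $c_0\ge2^{D+1}$.

**Definition (Supports and designs).** $\mathcal E_d$ is the family of nonempty compact sets $E\subset[0,1]^D$ with $\mathcal N(E,r)\le c_0r^{-d}$ for $0<r\le1$. $\mathcal P_d$ is the family of probability measures whose support lies in $\mathcal E_d$.

Members of $\mathcal E_d$ have upper Minkowski dimension at most $d$. Conversely, a compact set of dimension below $d$ belongs to $\mathcal E_d$ once $c_0$ is large enough.

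## 3. Approximation Results

### 3.1 Preparation

**Definition (Networks).** A network with $L$ layers is a composition of $L$ affine maps, with the coordinatewise ReLU between consecutive maps. $\mathcal F(W,L,B)$ consists of the real functions realized with at most $L$ layers and at most $W$ nonzero weights and biases, each of absolute value at most $B\le\infty$.

This is the class used by Nakada and Imaizumi.

**Definition (Hölder ball).** Let $k=\lceil\beta\rceil-1$ and $M>0$. $\mathcal H$ consists of the functions on $[0,1]^D$ whose derivatives of order at most $k$ are bounded by $M$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $M$.

We study the worst-case error
$$\mathcal A(W,L,B)=\sup_{E\in\mathcal E_d}\ \sup_{f\in\mathcal H}\ \inf_{g\in\mathcal F(W,L,B)}\ \sup_{x\in E}|f(x)-g(x)|.$$

### 3.2 Approximation at a Given Depth

**Theorem 1 (Upper bound).** *Let $L\ge2$. There is a constant $s$ such that, outside the exceptional case,*
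$$\mathcal A(W,L,W^s)=\tilde O(W^{-\gamma}).$$
*The bound $\tilde O(W^{-\min\{\beta/d,\,2K\}})$ holds in all cases.*

**Proof Outline of Theorem 1.** At scale $\delta$, the set has $N=\delta^{-d}$ cells, and the corresponding component of $f$ has size $\delta^\beta$. Near the set, we reproduce this component by $\tilde O(N)$ random ridge functions. The residual is small and smooth, and is passed to the next scale.

Each ridge function then receives about $W/N$ parameters, which gives relative error $(N/W)^{2K}$. By concentration, summing the ridge functions does not enlarge this error. For $d<1$ and $L\ge3$, we use instead a grid whose hyperplanes avoid the set. The first hidden layer then gains the factor $(N/W)^{2/d}$ in place of $(N/W)^2$.

### 3.3 Lower Bound and Minimal Depth

**Theorem 2 (Lower bound).** *For every $L\ge2$, we have $\mathcal A(W,L,\infty)=\tilde\Omega(W^{-\gamma})$. Moreover, there is one measure $\mu\in\mathcal P_d$, independent of $W$, such that*
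$$\inf_{g\in\mathcal F(W,L,\infty)}\|g-x_1^2\|_{L^2(\mu)}=\tilde\Omega(W^{-\kappa}).$$

**Proof Outline of Theorem 2.** Place $q\asymp W\log W$ random points in an interval of length $R\asymp q^{1-1/d_*}$. They form a member of $\mathcal E_d$. By uniform convergence, a network that is accurate at half of these points is accurate on a quarter of the interval. It has only $O(W^K)$ affine pieces there, so its error is at least of order $R^2W^{-2K}$.

**Corollary 3 (Minimal depth).** *Let $L^*$ be the least $L$ such that $\mathcal A(W,L,B)=\tilde O(W^{-\beta/d})$, where $B$ is either a suitable power of $W$ or infinite. Then*
$$L^*=\begin{cases}2\lceil\beta/(2d)\rceil,& d\ge1,\\[2pt] 2+2\lceil(\beta-2)/(2d)\rceil,& d<1,\ \beta>2,\\[2pt] 2,& d<1,\ \beta\le(d+3)/2.\end{cases}$$
*In the remaining range, $d<1$ and $(d+3)/2<\beta\le2$, we have $L^*\in\{2,3\}$.*

The corollary follows by solving $\kappa\ge\beta/d$ for $L$.

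Under the strict hypothesis $\dim_M\operatorname{Supp}(\mu)<d$ of Nakada and Imaizumi, both theorems can be applied with a slightly smaller $d$. Hence their rate $O(W^{-\beta/d})$ holds without logarithms if $\kappa>\beta/d$, provided that $\beta<(d+3)/2$ when $L=2$ and $d<1$. It fails for some fixed $\mu$ if $\kappa<\beta/d$.

## 4. Generalization Results

Fix $C_B\ge M$. In the model (1), let $\tilde f$ be any minimizer of $\sum_i(Y_i-g(X_i))^2$ over $g\in\mathcal F(W,L,B)$. Let $\hat f_{W,B}$ be $\tilde f$ clipped to $[-C_B,C_B]$. This is the estimator of Nakada and Imaizumi.

### 4.1 Generalization Error at a Given Depth

**Theorem 4 (Upper bound for least squares).** *Let $L\ge2$. Outside the exceptional case, the choice $W=\lceil n^{1/(2\gamma+1)}\rceil$ and $B=W^s$ gives*
$$\sup_{f_0\in\mathcal H,\ \mu\in\mathcal P_d}\mathbb E\|\hat f_{W,B}-f_0\|_{L^2(\mu)}^2=\tilde O(n^{-2\gamma/(2\gamma+1)}).$$

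### 4.2 Lower Bound for All Network Sizes

Theorem 2 says nothing against a network much larger than the one in Theorem 4. The next result covers all sizes at once.

**Theorem 5 (Lower bound for least squares).** *Let $L\ge2$ and $f_0(x)=c\,x_1^2$, where $c\in(0,1]$ is a constant such that $f_0\in\mathcal H$ and $c\le C_B/2$. There are measures $\mu_n\in\mathcal P_d$ such that, with probability tending to one,*
$$\inf_{W\ge1,\ B\ge1}\|\hat f_{W,B}-f_0\|_{L^2(\mu_n)}^2=\tilde\Omega(n^{-2\kappa/(2\kappa+1)}).$$
*The infimum also runs over all minimizers.*

**Proof Outline of Theorem 5.** Use the finite set from Theorem 2 for a size $W_0\approx n^{1/(2\kappa+1)}$. Smaller networks are biased. A larger class contains a network that approximates $f_0$ and also fits the noise at about $W_0$ design points. Every minimizer must then fit a comparable amount of noise. Each design point is observed many times, so this overfitting appears in the population norm.

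**Corollary 6 (Exact rate).** *Outside the exceptional case, the best worst-case risk of $\hat f_{W,B}$ over $\mathcal H\times\mathcal P_d$ is $\tilde\Theta(n^{-2\gamma/(2\gamma+1)})$, even if $W$ and $B\ge1$ are selected from the data. It equals the minimax rate up to logarithms if and only if $\kappa\ge\beta/d$.*

## 5. Comparison with Related Studies

### 5.1 Networks on Low Dimensional Sets

The Minkowski setting was developed further by Jiao et al. (2023) and Zhang et al. (2023). Nagler and Langer (2026) obtained the optimal size for fully connected networks with flexible width and depth. Their depth carries an unspecified factor depending on $D$ and $\beta$. These studies do not identify a minimal depth.

For one hidden layer on full-dimensional domains, the rate $W^{-\beta/D}$ is known up to smoothness $(D+3)/2$ (Petrushev, 1998; Yang and Zhou, 2023; Mao et al., 2024). Mao et al. list higher smoothness as open. Siegel and Xu (2022) reach $\tilde O(W^{-2})$ for very smooth targets. For Hölder balls, the case $L=2$, $d=D$ of Theorem 1 covers the intermediate range up to logarithms.

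Our construction borrows two ideas. The Radon transform is used for networks by Candès (1999) and Mao et al. Sampling an integral representation goes back to Maurey and Barron (1993), and Bach (2017) studies optimized sampling densities. We combine these ideas with corrections made only near the support, which removes $D$ from the exponent.

### 5.2 Lower Bounds on Depth

Piece counting is due to Telgarsky (2015), and was applied to smooth targets by Yarotsky (2017), Safran and Shamir (2017), and Petersen and Voigtlaender (2018). The count $W^{\lfloor L/2\rfloor}$ is due to Gribonval et al. (2022). For $d\ge1$, Theorem 2 follows from these works and a standard capacity argument. Its new part is $d<1$, where the support contains no segment. Our polynomial networks are variants of the sawtooth constructions of Telgarsky and Yarotsky.

Liu et al. (2026) prove a related approximation ceiling for ReLU networks of constant depth and examine its effect on learning numerically. We know of no earlier lower bound like Theorem 5, which holds for least squares at every network size.

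## 6. Conclusion

We have found the depth at which the rates of Nakada and Imaizumi begin to hold, and the exponents that replace them at smaller depths. The exceptional two-layer case remains open. It leaves the minimal depth undecided between two and three when $d<1$ and $(d+3)/2<\beta\le2$. We have not optimized logarithms or the dependence of constants on $D$. Theorem 5 is a worst-case statement whose design depends on $n$, and it does not cover norm-penalized estimators.

## Appendix A. Supportive Discussion

Networks can be composed through the identity $v=v_+-(-v)_+$. This adds their depths, increases the number of parameters by at most a constant factor, and does not increase their magnitude. The same identity carries a scalar through a layer with $O(1)$ parameters. A continuous piecewise linear function of an affine form with $r$ knots is a two-layer network with $O(r+1)$ parameters.

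**Lemma 7 (Gribonval et al., 2022).** *On any line, a member of $\mathcal F(W,L,\infty)$ has $O(W^K)$ affine pieces.*

*Proof.* Let $P_l$ count the intervals cut out by all breakpoints of the first $l$ hidden layers, with $P_{-1}=P_0=1$. A unit in layer $l$ has at most $2P_{l-1}$ pieces. A unit in layer $l+1$ with $r$ incoming weights therefore creates at most $2rP_{l-1}$ new breakpoints. Hence $P_{l+1}\le P_l+2WP_{l-1}$, which gives $P_{L-1}\lesssim W^{\lceil(L-1)/2\rceil}=W^K$. ∎

**Lemma 8.** *For $W\ge2$, the class $\mathcal F(W,L,\infty)$ has pseudo-dimension $O(W\log W)$.*

*Proof.* ReLU networks on a fixed graph with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). After deleting units with no nonzero incoming parameter, each layer has at most $W$ units. So there are $e^{O(W\log W)}$ graphs, and Sauer's lemma gives the bound for their union. ∎

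## Appendix B. Proof of Main Results

### B.1 About Theorem 1

Fix $E\in\mathcal E_d$ and $f\in\mathcal H$. By Whitney's extension theorem, we may assume that $f$ is defined on $\mathbb R^D$ with Hölder norm $O(1)$.

#### B.1.1 Sub-Networks for Polynomials

Call a polynomial *tame* if its degree, number of variables and coefficients are $O(1)$.

**Lemma 9.** *Let $P$ be tame, let $T\in\mathbb N$, and let $Y$ be a nonempty set of points of norm $O(1)$. There are a tame polynomial $P'$ with $P'(0)=0$ and a two-layer network $y\mapsto(g(y),z(y))$ such that*
$$P(y)=g(y)+T^{-2}P'(z(y))\qquad(y\in Y).$$
*Its outputs are $O(1)$ on the whole space. It has $O(\min\{T,\mathcal N(Y,1/T)\})$ parameters, each of size $O(T)$.*

*Proof.* By polarization, $P$ is a bounded linear combination of powers $t^k$. Here $t$ runs over a fixed finite list of affine forms that map $Y$ into $[0,1]$. It suffices to treat one power.

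Let $g$ interpolate $t^k$ linearly at the points $i/T$. On $[i/T,(i+1)/T]$, put $u=Tt-i$. Expanding $(i/T+u/T)^k$ gives
$$t^k-g(t)=T^{-2}u(1-u)\sum_{r\le k-2}q_{ir}u^r,\qquad q_{ir}=O(1).$$
For each parity of $i$, we define continuous piecewise linear functions $\tau,v,q_r$ of $t$. On intervals of that parity, they equal $\min\{u,1-u\}$, $u$ and $q_{ir}$, respectively. On the other intervals, $\tau=0$, while $v$ and $q_r$ are interpolated linearly, or continued as constants at the ends. The error above is then $T^{-2}$ times the sum, over both parities, of $\tau(1-\tau)\sum_rq_rv^r$. This defines $z$ and $P'$.

The set $t(Y)$ meets $O(\min\{T,\mathcal N(Y,1/T)\})$ of the intervals. Keep all the functions on these intervals, interpolate linearly across the gaps, and extend by constants. The resulting functions are bounded, have slopes $O(T)$, and have the required number of knots. ∎

**Lemma 10.** *Let $k$ be a fixed positive integer. On a set of points of norm $O(1)$, a tame polynomial is approximated within $O(T^{-2k})$ by a network with $2k$ layers and $O(T)$ parameters of size $O(T)$. The same holds on $\mathbb R$ for a fixed function $\psi(t)=C(a^2-t^2)_+^r$ with $r\in\mathbb N$, and this network can be chosen to vanish outside $[-a,a]$.*

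*Proof.* Apply Lemma 9 to $P$, then to $P'$, and so on, $k$ times. Carry the accumulated $g$-terms forward, and discard the last remainder.

The function $\psi$ is a polynomial in $\bar t=\max\{-a,\min\{t,a\}\}$. The outputs of the first stage, evaluated at $\bar t$, are piecewise linear in $t$ with $O(T)$ knots, so no extra layer is needed. The approximant is constant on each side of $[-a,a]$, with values $O(T^{-2k})$. Subtracting an affine function of $\bar t$ makes both values zero. ∎

#### B.1.2 Ridge Representation at One Scale

Fix an integer $m>\beta$. Let $\omega$ be a smooth function supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,m$. Write $\omega_r=r^{-D}\omega(\cdot/r)$. For a constant $\eta\in(0,1/4)$ chosen below, put
$$\delta_j=\eta^j,\qquad N_j=\delta_j^{-d},\qquad E_j=\{x:\operatorname{dist}(x,E)\le\delta_j\},$$
$$\|h\|_j=\max_{|\alpha|\le m}\delta_j^{|\alpha|}\sup_{E_j}|\partial^\alpha h|.$$

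**Lemma 11.** *There are constants $\eta,a\in(0,1/4)$ with the following property. For every $j\ge0$ and every $h\in C^m(\mathbb R^D)$ with $\|h\|_j\le1$, there is a bounded real function $G$ on $S^{D-1}\times\mathbb R$ such that the functions*
$$S[\phi](x)=\iint G(\theta,b)\,\phi(\theta\cdot x/\delta_j-b)\,db\,d\theta$$
*are smooth for bounded, compactly supported $\phi$, and:*

1. $\iint G^2\lesssim N_j$;
2. $\|S[\phi]\|_\infty\lesssim\|\phi\|_\infty$ *if $\phi$ is supported in $[-1,1]$;*
3. $\|h-S[\psi]\|_{j+1}\le\eta^\beta/4$ *for every bounded probability density $\psi$ on $[-a,a]$.*

*Proof.* Rescale so that $\delta_j=1$, and set $v=(h1_{E_j})*\omega_\eta$. Near $E_{j+1}$, we have $v=h*\omega_\eta$. Taylor's formula gives $|\partial^\alpha(h-v)|\le C_1\eta^{m-|\alpha|}$ there for $|\alpha|\le m$, with $C_1$ independent of $\eta$. Fix $\eta$ so that $C_1\eta^m\le\eta^\beta/8$. Then $\|h-v\|_{j+1}\le\eta^\beta/8$.

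Every derivative of $v$ is now bounded by a constant, and the support of $v$ has volume $O(N_j)$. With $\hat v$ denoting the Fourier transform, define
$$G(\theta,b)=\frac1{2(2\pi)^D}\int_{\mathbb R}\hat v(\lambda\theta)|\lambda|^{D-1}e^{i\lambda b}\,d\lambda.$$
Plancherel's theorem and polar coordinates give
$$\iint G^2\lesssim\int|y|^{D-1}|\hat v(y)|^2\,dy\lesssim\|v\|_{H^D}^2\lesssim N_j,$$
which is the first claim.

Next, $S[\phi](x)=\int\phi(t)w(x,t)\,dt$, where
$$w(x,t)=\int G(\theta,\theta\cdot x-t)\,d\theta=(2\pi)^{-D}\int\hat v(y)\cos(t|y|)e^{iy\cdot x}\,dy.$$
Thus $w$ is the smooth solution of the wave equation with initial position $v$ and zero initial velocity.

Let $|t|\le1$. By finite speed of propagation, $w$ is unchanged near $(x,t)$ if we multiply $v$ by a fixed smooth cutoff that equals one on the ball of radius two about $x$. The Fourier transform of this product decays faster than any power, with uniform constants. Hence every derivative of $w$ is $O(1)$ on $\mathbb R^D\times[-1,1]$, and the second claim follows.

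Since $w(\cdot,0)=v$, we also get $\|v-S[\psi]\|_{j+1}\lesssim a$. A small constant $a$ gives the third claim. ∎

#### B.1.3 Sampling the Representation

Let $J$ be a large integer. Fix $j<J$ and a function $G$ from Lemma 11. For $j<k\le J$, put $\rho_k=\delta_k/\delta_j$ and
$$U_k=\{t:\operatorname{dist}(t,\{-a,0,a\})\le\rho_k/\eta\},$$
$$H_k=\{(\theta,b):\theta\cdot x/\delta_j-b\in U_k\text{ for some }x\in E_k\}.$$
Note that $U_{j+1}\supset[-1,1]$. For each $\theta$, the section of $H_k$ is covered by $O(N_k)$ intervals of length $O(\rho_k)$. Therefore
$$\frac{G^2}{N_j}+\frac1J\sum_{k=j+1}^J\frac{1_{H_k}}{\rho_kN_k}$$
has integral $O(1)$. Let $p$ be the probability density proportional to it. Using the arithmetic–geometric mean inequality for the second bound, we get
$$G^2/p\lesssim N_j,\qquad |G|/p\lesssim\sqrt{J\rho_kN_jN_k}\ \text{ on }H_k.\tag{4}$$
Draw $(\theta_i,b_i)$, $i\le\nu$, independently from $p$, and define
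$$\hat S[\phi](x)=\frac1\nu\sum_{i=1}^\nu\frac{G(\theta_i,b_i)}{p(\theta_i,b_i)}\,\phi(\theta_i\cdot x/\delta_j-b_i),\qquad Z[\phi]=\hat S[\phi]-S[\phi].$$

**Lemma 12.** *Let $\nu\ge J^4N_k$, and let $\phi$ be supported in $U_k$. Each of the following holds with probability at least $1-J^{-2}$.*

1. *If $\|\phi^{(r)}\|_\infty\le\Gamma\rho_k^{-r}$ for $0\le r\le m+1$, then $\|Z[\phi]\|_k\lesssim\Gamma\rho_k^{(1+d)/2}J^{-3/2}$.*
2. *If $\|\phi\|_\infty\le\Gamma$ and $\phi$ has Lipschitz constant at most $\Gamma e^{O(J)}$, then $\sup_E|Z[\phi]|$ obeys the same bound.*

*Proof.* Fix $x\in E_k$ and $|\alpha|\le m$, with $\alpha=0$ in the second case. The variable $\delta_k^{|\alpha|}\partial^\alpha Z[\phi](x)$ is a centered average of $\nu$ independent copies of
$$(G/p)(\theta,b)\,\rho_k^{|\alpha|}\theta^\alpha\phi^{(|\alpha|)}(\theta\cdot x/\delta_j-b).$$
This quantity vanishes outside $H_k$. By (4), it is $O(\Gamma\sqrt{J\rho_kN_jN_k})$, and its second moment is $O(\Gamma^2\rho_kN_j)$. For any constant $C_2$, Bernstein's inequality bounds the average by a constant multiple of
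$$\Gamma\sqrt{\frac{\rho_kN_jJ}{\nu}}+\Gamma\frac{J\sqrt{J\rho_kN_jN_k}}{\nu}\le2\Gamma\rho_k^{(1+d)/2}J^{-3/2},$$
outside an event of probability $2e^{-C_2J}$. Here we used $N_j=\rho_k^dN_k$.

On $E_k$, the summands and their mean are Lipschitz in $x$ with constant $\Gamma e^{O(J)}$. It therefore suffices to take a union bound over $\alpha$ and over a net of $e^{O(J)}$ points of $E_k$, with $C_2$ large. ∎

#### B.1.4 Proof of the Approximation Error Bound

Put $f^{(0)}=f*\omega_1$ and $f^{(j)}=f*(\omega_{\delta_j}-\omega_{\delta_{j-1}})$ for $j\ge1$. By the moment conditions and Taylor's formula, there is a constant $A$ such that, with $A_j=A\delta_j^\beta$,
$$\|f^{(j)}\|_j\le A_j/2,\qquad\Bigl\|f-\sum_{j\le J}f^{(j)}\Bigr\|_\infty\le A_J.\tag{5}$$
In each case below, we build a network with $O(J^5N_J)$ parameters of size $e^{O(J)}$. Taking the largest $J$ that fits the budget $W$ gives $N_J=\tilde\Theta(W)$, and proves the theorem.

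**Case 1: the exponent $\min\{\beta/d,2K\}$, for any $d$.** This exponent equals $\gamma$ when $d\ge1$. Let $\psi$ be the probability density proportional to $(a^2-t^2)_+^{m+2}$. Let $u_j$ be its approximant from Lemma 10, with $2K$ layers and $T=T_j=\lceil N_J/N_j\rceil$.

We construct functions $h_j$ with $\|h_j\|_j\le A_j$, starting from $h_0=f^{(0)}$. Given $h_j$ with $j<J$, apply Lemma 11 to $h_j/A_j$ and draw $\nu_j=\lceil J^4N_{j+1}\rceil$ samples. Denote the resulting operators by $S_j,\hat S_j,Z_j$. By Lemma 12 with $k=j+1$ and by Lemma 11(2), some sample satisfies both
$$\|Z_j[\psi]\|_{j+1}\lesssim J^{-3/2},\qquad\sup_E|\hat S_j[u_j-\psi]|\lesssim T_j^{-2K}.$$
Fix such a sample, and set
$$h_{j+1}=f^{(j+1)}+h_j-A_j\hat S_j[\psi].$$
By (5) and Lemma 11(3), for large $J$,
$$\|h_{j+1}\|_{j+1}\le A_{j+1}\bigl(\tfrac12+\tfrac14+O(J^{-3/2})\bigr)\le A_{j+1}.$$

Summing the recursion gives $\sum_{j\le J}f^{(j)}=h_J+\sum_{j<J}A_j\hat S_j[\psi]$. Thus $g=\sum_{j<J}A_j\hat S_j[u_j]$ satisfies
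$$\sup_E|f-g|\lesssim\sum_{j\le J}N_j^{-\beta/d}(N_j/N_J)^{2K}\lesssim JN_J^{-\min\{\beta/d,\,2K\}}.$$
The function $g$ is a network with $2K$ layers and $O(\sum_j\nu_jT_j)=O(J^5N_J)$ parameters. Terms of level $j$ with $(\theta_i,b_i)\notin H_{j+1}$ vanish on $E$, and we delete them. By (4) and the definition of $H_{j+1}$, all remaining parameters have size $e^{O(J)}$.

**Case 2: $d<1$, $L=2$ and $\beta\le(d+3)/2$.** Let $\psi$ be the triangular probability density on $[-a,a]$, which is a combination of three ReLU units. Let $\psi_\rho$ be its convolution with a fixed smooth even probability density, rescaled to $[-\rho,\rho]$. Then $\psi-\psi_\rho$ is $O(\rho)$ and is supported within distance $\rho$ of $\{-a,0,a\}$. Also $\|\psi_\rho^{(r)}\|_\infty\lesssim\rho^{1-r}$ for $r\ge1$.

For $j<J$, write $\psi=\sum_{k=j+1}^J\phi_{jk}+e_j$, where
$$\phi_{j,j+1}=\psi_\eta,\qquad\phi_{jk}=\psi_{\eta^{k-j}}-\psi_{\eta^{k-j-1}}\quad(k>j+1),\qquad e_j=\psi-\psi_{\eta^{J-j}}.$$
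Lemma 12(1) applies to $\phi_{jk}$ with $\Gamma=O(\eta^{k-j})$. Lemma 12(2) applies to $e_j$ with $k=J$ and $\Gamma=O(\eta^{J-j})$.

Start again from $h_0=f^{(0)}$. Given $h_j$, apply Lemma 11 to $h_j/A_j$, and now draw $\lceil J^4N_J\rceil$ samples. Since $\beta\le(d+3)/2$, we have $A_j\eta^{(k-j)(d+3)/2}\le A_k$. A union bound over at most $J+1$ events gives a sample with
$$A_j\|Z_j[\phi_{jk}]\|_k\lesssim A_kJ^{-3/2}\quad(j<k\le J),\qquad A_j\sup_E|Z_j[e_j]|\lesssim A_JJ^{-3/2}.$$
Use the recursion
$$h_k=f^{(k)}+h_{k-1}-A_{k-1}S_{k-1}[\psi]-\sum_{j<k}A_jZ_j[\phi_{jk}].$$
It gives $\|h_k\|_k\le A_k(\frac34+O(J^{-1/2}))\le A_k$, so the induction continues.

The function $g=\sum_{j<J}A_j\hat S_j[\psi]$ is a two-layer network with $O(J^5N_J)$ parameters. Summing the recursion yields
$$\sum_{k\le J}f^{(k)}-g=h_J-\sum_{j<J}A_jZ_j[e_j].$$
Hence $\sup_E|f-g|\lesssim N_J^{-\beta/d}$. The parameters are bounded as in Case 1.

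**Case 3: $d<1$ and $L\ge3$.** Here we take $\delta_j=2^{-j}$ and $N_j=\delta_j^{-d}$.

The $r$-neighborhood of each coordinate projection of $E$ has length $O(r^{1-d})$. The shifts $y\in[0,1]$ for which $y+\delta_J\mathbb Z$ meets one of these neighborhoods have measure $O(2^Jr^{1-d})$. So, for some $r=e^{-O(J)}$, we can shift the dyadic grid so that all its hyperplanes of level at most $J$ are at distance at least $r$ from $E$.

For each cube $Q$ of level $j\le J$ that meets $E$, choose $x_Q\in E\cap Q$. Let $p_Q$ be the Taylor polynomial of $f$ at $x_Q$ of degree $\lceil\beta\rceil-1$. Let $\Delta_Q$ be $p_Q$ minus the polynomial of its parent, with $\Delta_Q=p_Q$ at level zero. Since $|\Delta_Q|\lesssim\delta_j^\beta$ on $Q$, we can write $\Delta_Q(x)=\delta_j^\beta P_Q((x-x_Q)/\delta_j)$ with $P_Q$ tame. By telescoping,
$$\sup_E\Bigl|f-\sum_Q1_Q\Delta_Q\Bigr|\lesssim\delta_J^\beta.$$

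Let $n_Q$ count the level-$J$ subcubes of $Q$ that meet $E$. Lemma 9 with $T=2^{J-j}$ gives a two-layer network $(g_Q,z_Q)$ with $O(n_Q)$ parameters and bounded outputs, such that
$$\delta_j^{-\beta}\Delta_Q=g_Q+(\delta_J/\delta_j)^2P_Q'(z_Q)\quad\text{on }E\cap Q.$$
For $Q=\prod_i[l_i,l_i+\delta_j]$, put
$$\zeta_Q(x)=\frac Cr\sum_i\bigl\{(l_i-x_i)_++(x_i-l_i-\delta_j)_+\bigr\},$$
where $C$ bounds the outputs. This function vanishes on $Q$ and is at least $C$ on $E\setminus Q$. Each output $v$ therefore satisfies
$$(v-\zeta_Q)_+-(-v-\zeta_Q)_+=v\,1_Q\quad\text{on }E.\tag{6}$$
The units in (6) form the second hidden layer.

If $L=3$, we output $\delta_j^\beta g_Q1_Q$. If $L\ge4$, let $u_Q$ approximate $P_Q'$ as in Lemma 10, with $2(K-1)$ layers and $T=\lceil N_J/N_j\rceil$. Because $P_Q'(0)=0$, we may subtract a constant so that $u_Q(0)=0$. We output
$$\delta_j^\beta\bigl\{g_Q1_Q+(\delta_J/\delta_j)^2u_Q(z_Q1_Q)\bigr\}.$$
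Since (6) also serves as the junction of the composition, this uses $2K$ layers.

In both situations, the output vanishes on $E\setminus Q$. On $E\cap Q$, it differs from $\Delta_Q$ by
$$O\bigl(\delta_j^\beta(\delta_J/\delta_j)^2(N_j/N_J)^{2K-2}\bigr)=O\bigl(N_j^{-\beta/d}(N_j/N_J)^\kappa\bigr).$$
A point of $E$ lies in one cube of each level, so the sum of all outputs has error $O(JN_J^{-\gamma})$. Each level uses $O(\sum_Q(n_Q+N_J/N_j))=O(N_J)$ parameters of size $e^{O(J)}$. ∎

### B.2 Proof of the Approximation Lower Bound

**Lemma 13.** *For $W\ge2$, there is a set $E_W$ of $q\asymp W\log W$ points in the segment $[0,R]\times\{0\}^{D-1}$, where $R=q^{1-1/d_*}/2$, with the following properties.*

1. $\mathcal N(E_W,r)\le2r^{-d}$ *for $0<r\le1$.*
2. *For some $\epsilon_W=\tilde\Theta(W^{-\kappa})$, every $g\in\mathcal F(W,L,\infty)$ satisfies $|g(x)-x_1^2|>\epsilon_W$ on at least half of $E_W$.*
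3. *At least half of the points are at distance at least $Rq^{-3/2}$ from all the others.*

*Proof.* Any $q$ points of the segment satisfy the first claim, since
$$\min\{q,\,1+R/r\}\le1+q^{1-d_*}(R/r)^{d_*}\le1+r^{-d_*}.$$

The function $\bar g(t)=R^{-2}g(Rt,0,\dots,0)$ is a univariate network with at most $W$ parameters and $L$ layers. The set where a monic quadratic has absolute value at most $\epsilon$ has length at most $3\sqrt\epsilon$. By Lemma 7, we can choose $\epsilon\asymp W^{-2K}$ so that every set
$$I_g=\{t\in[0,1]:|\bar g(t)-t^2|\le\epsilon\}$$
has length at most $1/4$. By Lemma 8, these sets form a class of VC dimension $V=O(W\log W)$.

Draw $t_1,\dots,t_q$ independently and uniformly from $[0,1]$. Over a class of VC dimension $V$, the expected largest difference between empirical frequency and probability is $O(\sqrt{V/q})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Take $q=\lceil CW\log W\rceil$ with $C$ large. Then, with probability at least $3/4$, no $I_g$ contains more than half of the $t_i$. This gives the second claim for the points $(Rt_i,0,\dots,0)$, with $\epsilon_W=R^2\epsilon$.

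A given $t_i$ has a neighbor within $q^{-3/2}$ with probability at most $2q^{-1/2}$. By Markov's inequality, the third claim fails with probability at most $4q^{-1/2}<1/2$. So some sample has all three properties. ∎

**Proof of Theorem 2.** Let
$$E=\{0\}\cup\bigcup_{k\ge2}k^{-2/d}E_{2^k}.$$
The pieces with $k^{-2/d}<r$ lie in one ball of radius $r$. Hence $\mathcal N(E,r)\le1+2r^{-d}\sum_{k\ge2}k^{-2}\le3r^{-d}$, and $E\in\mathcal E_d$.

Let $\mu$ spread mass proportional to $k^{-2}$ uniformly over the $k$th piece. Given a large $W$, take $k=\lceil\log_2W\rceil$. The class $\mathcal F(2^k,L,\infty)$ is invariant under scaling of the input and of the output. By Lemma 13, each of its members satisfies
$$\|g-x_1^2\|_{L^2(\mu)}\gtrsim k^{-1-4/d}\epsilon_{2^k}=\tilde\Omega(W^{-\kappa}).$$
A constant multiple of $x_1^2$ lies in $\mathcal H$, so also $\mathcal A(W,L,\infty)=\tilde\Omega(W^{-\kappa})$.

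The exponent $\beta/d$ comes from the usual capacity argument. For $q\ge1$, put $\delta=q^{-1/d}$ and
$$\Lambda_q=\delta\mathbb Z^D\cap[0,\delta q^{1/D}]^D.$$
This grid has between $q$ and $2^Dq$ points. For $\delta\le r\le1$, we have $\mathcal N(\Lambda_q,r)\le2^D(1+q(\delta/r)^D)\le2^{D+1}r^{-d}$. Thus $\Lambda_q\in\mathcal E_d$.

Sums of disjoint smooth bumps show that $\mathcal H$ realizes every pattern of values $\pm c'\delta^\beta$ on $\Lambda_q$, for a constant $c'>0$. Take $q\asymp W\log W$ larger than the pseudo-dimension in Lemma 8. Some sign pattern is then missed by all networks, so $\mathcal A(W,L,\infty)\gtrsim(W\log W)^{-\beta/d}$. ∎

### B.3 Proof of the Bounds for Generalization Error

**Proof of Theorem 4.** We use the following oracle inequality (Bagirov et al., 2009; see Bauer and Kohler, 2019, Lemma 1). Suppose that the response is sub-Gaussian and $f_0$ is bounded. Then least squares over a class $\mathcal G$, truncated at a level $\ell_n\asymp\log n$, has expected squared error at most
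$$\frac{C(\log n)^2(1+H)}{n}+2\inf_{g\in\mathcal G}\|g-f_0\|_{L^2(\mu)}^2.$$
Here $H$ is the logarithm of the sup-norm covering number of $\mathcal G$ at radius $1/(n\ell_n)$.

For $\mathcal G=\mathcal F(W,L,W^s)$, there are $e^{O(W\log W)}$ graphs, and on each the function is $W^{O(1)}$-Lipschitz in its parameters. Hence $H=O(W\log n)$. Further clipping at $C_B\ge\|f_0\|_\infty$ does not increase the error. By Theorem 1, the risk is $\tilde O(W/n+W^{-2\gamma})$, which gives the claim. ∎

**Proof of Theorem 5.** Put $W_0=\lceil(n\log^2n)^{1/(2\kappa+1)}\rceil$. Let $E=E_{W_0}$, $q$ and $R$ be as in Lemma 13, and let $\mu_n$ be uniform on $E$. Choose a set $I$ of $\lfloor c_1W_0\rfloor$ of the separated points in Lemma 13(3), where $c_1>0$ is a small constant.

*Step 1. An event of high probability.* For $x\in E$, let $\bar\xi(x)$ be the average of the noise variables observed at $x$, and put $\bar Y=f_0+\bar\xi$. Write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. Least squares is equivalent to minimizing $\|\bar Y-g\|_n$.

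Since $\kappa\ge2$, we have $q=\tilde O(n^{1/5})$. By Chernoff's bound, with probability tending to one, each point is observed between $n/(2q)$ and $2n/q$ times. In that case $\|g\|_n^2\le2\|g\|_{L^2(\mu_n)}^2$ for every function $g$.

Given such a design, $n\|\bar\xi\|_n^2/\sigma^2$ and $n\|\bar\xi1_I\|_n^2/\sigma^2$ are chi-squared with $q$ and $|I|$ degrees of freedom. So, with probability tending to one, we also have
$$\|\bar\xi\|_n^2\le\frac{2\sigma^2q}{n},\qquad\|\bar\xi1_I\|_n^2\ge\frac{\sigma^2|I|}{2n},\qquad\max_E|\bar\xi|\lesssim\sqrt{\frac{q\log n}{n}}=\tilde O(W_0^{-\kappa}).\tag{7}$$
This event does not depend on $W$ or $B$. The rest of the proof is deterministic, with $n$ large.

*Step 2. Sizes $W\le W_0$.* By Lemma 13, $|\tilde f-f_0|>c\epsilon_{W_0}$ on half of $E$. This remains true after clipping, because $|f_0|\le C_B/2$ and $\epsilon_{W_0}\to0$. The squared error is therefore $\tilde\Omega(W_0^{-2\kappa})$, as required.

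*Step 3. A competitor with weights bounded by one.* Let $T\in\mathbb N$ and $0\le z\le h\le1/2$. Put $z'=\operatorname{dist}(z,(2h/T)\mathbb Z)$, so that $0\le z'\le h/T$. Both $z'$ and $z^2-z'^2$ are continuous piecewise linear in $z$, with $O(T)$ knots and slope jumps of size at most two. After duplicating units, they are two-layer networks with parameters bounded by one.

Start from $z=x_1$ and $h=R$, apply this step $K$ times, and discard the last square. With $T$ a small multiple of $W_0$, we obtain $f^*\in\mathcal F(W_0/2,2K,1)$ such that
$$\max_E|f^*-f_0|\le R^2T^{-2K}\lesssim W_0^{-\kappa}.$$

Next, let $v$ be the sum of hat functions of $x_1$ centered at the points $x\in I$, with heights $\bar\xi(x)$ and half-width $Rq^{-3/2}$. Then $v=\bar\xi1_I$ on $E$. By (7), its slopes are $\tilde O(W_0^{-\kappa+1/d_*+1/2})$. They tend to zero, because $\kappa\ge2/d_*\ge1/d_*+1$. Its knots lie in $[-1,1]$. For small $c_1$, it follows that $g=f^*+v\in\mathcal F(W_0,L,1)$, and
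$$\|\bar Y-g\|_n\le\|\bar\xi1_{E\setminus I}\|_n+O(W_0^{-\kappa}).$$

*Step 4. Sizes $W>W_0$.* The function $g$ belongs to $\mathcal F(W,L,B)$ for every $B\ge1$. Also $|\bar Y|\le C_B$ by (7), so clipping does not increase the distance to $\bar Y$. Writing $\hat f=\hat f_{W,B}$, we get $\|\bar Y-\hat f\|_n\le\|\bar Y-g\|_n$. Therefore
$$\begin{aligned}\|\hat f-f_0\|_n&\ge\|\bar\xi\|_n-\|\bar Y-\hat f\|_n\\&\ge\|\bar\xi\|_n-\|\bar\xi1_{E\setminus I}\|_n-O(W_0^{-\kappa})\\&\ge\frac{\|\bar\xi1_I\|_n^2}{2\|\bar\xi\|_n}-O(W_0^{-\kappa}).\end{aligned}$$
By (7), the first term is at least of order $\sqrt{W_0/(n\log n)}$. The second is of smaller order, since $W_0^{-\kappa}\le\sqrt{W_0/(n\log^2n)}$. Hence
$$\|\hat f-f_0\|_{L^2(\mu_n)}^2\gtrsim\frac{W_0}{n\log n}=\tilde\Omega(n^{-2\kappa/(2\kappa+1)}).\qquad∎$$

**Proof of Corollary 6.** Take $\mu$ uniform on the grid $\Lambda_q$ of Section B.2, with $q\asymp n^{d/(2\beta+d)}$. Two bump patterns that differ at one point give sample laws with Kullback–Leibler divergence $O(n\delta^{2\beta}/q)=O(1)$. By Assouad's lemma, every estimator has worst-case risk at least of order $\delta^{2\beta}\asymp n^{-2\beta/(2\beta+d)}$. Theorem 4 with large $L$ shows that this is the minimax rate up to logarithms. Combining this bound with Theorem 5 gives the lower bound with exponent $\gamma$, and Theorem 4 attains it. ∎
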